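# A short proof of asymptotic normality in extremal linear quantile regression with Weibull-type tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** He, Wang and Tong (2020) proved that linear regression quantiles of intermediate order are jointly asymptotically normal for independent, identically distributed data with compactly supported covariates and Weibull-type tails satisfying a quantile-density condition. We give a short, self-contained proof of their theorem, with no added assumptions. The main step is to evaluate the subgradient inequality at one well-chosen point of a finite set. This step replaces the quadratic expansion of the objective function, the convexity lemma and the argmin lemma of the usual method. Under their second-order and rate conditions, we also recover their limit theorems for the tail-coefficient and extrapolation estimators. One of their five regularity conditions is shown to be redundant.

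*Key words and phrases:* Asymptotic normality, Bahadur representation, Extreme conditional quantiles, Subgradient inequality, Weibull-type distributions.

## 1. Introduction

A distribution has a Weibull-type tail when its cumulative hazard is regularly varying with positive index, as it is for the normal, gamma and Weibull laws. Girard (2004) estimated the tail-coefficient of such a distribution from a univariate sample. With covariates, de Wet et al. (2016) and Gardes and Girard (2016) developed kernel estimators.

For the linear regression quantiles of Koenker and Bassett (1978), the tail theory is due to Chernozhukov (2005). His tail-equivalence condition excludes location-scale models with Weibull-type errors. He, Wang and Tong (2020), hereafter HWT, covered these models by imposing tail equivalence on the cumulative hazard instead. Their Theorem 1 gives the joint normal limit of intermediate regression quantiles, and underlies their other three theorems. Their proofs appear in a supplement and rest on seven lemmas.

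The shortest route we know to a result of this kind is the convexity method of Pollard (1991) and Hjort and Pollard (1993). One expands the objective function to second order, usually by the identity of Knight (1998). One then makes the expansion locally uniform by the convexity lemma, and finally passes from the objective to its minimizer. Chernozhukov (2005) follows this plan. The passage to uniform convergence also remains a step in recent work, such as Brunel (2025) and Chiang et al. (2026).

We show that these three steps can be avoided. Let $Z_n$ be the normalized estimation error and $V_n$ its proposed linear approximation. If $G_n(z)$ is a normalized subgradient of the objective at a point $z$, then

$$G_n(z)'(Z_n-z)\le 0. \tag{1.1}$$

For fixed $z$, one mean and one variance give $G_n(z)=Q(z-V_n)+o_P(1)$ for an invertible matrix $Q$. We then pick, from a fixed finite set, a point $z$ close to $V_n$ at which $G_n(z)$ points roughly along $Z_n-V_n$. At that point, (1.1) forces $Z_n-V_n$ to be small. No preliminary consistency or tightness of $Z_n$ is needed. Testing an inequality such as (1.1) next to a candidate solution is an idea of Minty (1962).

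Section 2 gives the model and the conditions, and Section 3 states the four theorems, all of which are due to HWT. Section 4 compares the proof with earlier arguments and discusses the conditions. The Appendix contains the complete proofs. Beyond calculus and elementary probability, they use only Lindeberg's central limit theorem.

## 2. Model and assumptions

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The covariate $X\in\mathbb R^d$ has first coordinate one and support $\mathcal X$. The conditional survival function $\bar F_Y(\cdot|x)$ is continuous, and $q_Y(\tau|x)=\inf\{y:\bar F_Y(y|x)\le\tau\}$. Throughout, we assume that for some $\tau_U\in(0,1)$,

$$q_Y(\tau|x)=x'\beta(\tau),\qquad 0<\tau\le\tau_U,\quad x\in\mathcal X. \tag{2.1}$$

Let $\hat\beta(\tau)$ be any measurable minimizer of

$$\beta\mapsto\sum_{i=1}^n\rho_\tau(Y_i-X_i'\beta),\qquad \rho_\tau(u)=u\{I(u>0)-\tau\},$$

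and put $\hat q_n(\tau|x)=x'\hat\beta(\tau)$. The minimizer need not be unique.

Let $\bar F_u$ be a continuous, differentiable and strictly decreasing survival function with infinite upper endpoint, and let $H_u=-\ln\bar F_u$. We suppose that it has a Weibull-type tail with coefficient $\theta>0$, that is,

$$\varphi(t):=H_u^{-1}(t)=t^\theta l(t),\qquad l\text{ slowly varying at infinity}.$$

We write $f\sim g$ when $f/g\to1$. The conditions of HWT are as follows.

**(C1)** For some $\beta_r\in\mathbb R^d$, the variable $U=Y-X'\beta_r$ has infinite upper endpoint and a continuous, strictly decreasing conditional survival function. Its conditional cumulative hazard satisfies $H_U(z|x)\sim K(x)H_u(z)$ as $z\to\infty$, uniformly on $\mathcal X$, where $K$ is positive, continuous and bounded.

**(C2)** For each positive $s\ne1$, as $\tau\to0$,
$$\frac{H_U^{-1}(-\ln(s\tau)|x)}{H_U^{-1}(-\ln\tau|x)}-1\sim\frac{\theta\ln s}{\ln\tau}.$$

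**(C3)** The set $\mathcal X$ is compact, and $Q_X=E(XX')$ is positive definite.

**(C4)** As $\tau\to0$, uniformly on $\mathcal X$,
$$\frac{\partial}{\partial\tau}H_U^{-1}(-\ln\tau|x)\sim\frac{\partial}{\partial\tau}H_u^{-1}\{-\ln\tau/K(x)\}.$$

**(C5)** (i) There are $\varrho\le0$ and a function $b(t)\to0$, with $|b|$ regularly varying of index $\varrho$ or identically zero, such that as $t\to\infty$,
$$\ln\frac{l(\lambda t)}{l(t)}=\{1+o(1)\}\,b(t)\int_1^\lambda w^{\varrho-1}dw.$$
The $o(1)$ is uniform for $\lambda$ in compact subsets of $[1,\infty)$.

(ii) $l(t)=c_0\exp\{\int_1^t\varepsilon(w)w^{-1}dw\}$, where $c_0>0$, $\varepsilon$ is continuous, and $\varepsilon(t)\to0$ as $t\to\infty$.

Define
$$h(x)=K(x)^{-\theta},\qquad Q=E\{XX'/h(X)\},\qquad \gamma(x)=\frac{x'Q^{-1}Q_XQ^{-1}x}{h(x)^2}.$$
By (C1) and (C3), $h$ is bounded away from zero and infinity, so $Q$ is positive definite.

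**Remark 1.** HWT write the variance factor as $x'\Omega_1x/H^2(x)$, where $H(x)=\{K(EX)/K(x)\}^\theta$, $\Omega_1=Q_H^{-1}Q_XQ_H^{-1}$ and $Q_H=E\{XX'/H(X)\}$. Since $H$ is a constant multiple of $h$, their factor equals $\gamma(x)$.

## 3. Estimators and their limits

Throughout, $\tau_n\to0$ and $k_n:=n\tau_n\to\infty$. We write $L_n=\ln(1/\tau_n)$, and fix $x\in\mathcal X$.

### 3.1 Extreme conditional quantiles

Let $\psi_n$ be a more extreme level, and put $\kappa_n=\ln\psi_n/\ln\tau_n$. Given an estimator $\hat\theta_n$ of $\theta$, the extrapolation estimator of HWT is
$$\hat q_{n,E}(\psi_n|x)=\hat q_n(\tau_n|x)\,\kappa_n^{\hat\theta_n}.$$
Its bias involves the quantity that HWT denote by $\varpi(s,\tau_n^{1/K(x)})$, namely
$$\varpi_n(s)=\frac{q_Y(s\tau_n|x)}{q_Y(\tau_n|x)}\cdot\frac{\varphi\{-\ln\tau_n/K(x)\}}{\varphi\{-\ln(s\tau_n)/K(x)\}}-1 .$$

### 3.2 The Weibull tail-coefficient

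Fix $J\ge2$. The Pickands-type estimator uses $s_j=r^{j-1}$, with $r\in(0,1)$, and nonnegative weights $\omega_1,\dots,\omega_{J-1}$ with sum one:
$$\hat\theta_{n,P}(x)=\frac{L_n}{\ln(1/r)}\sum_{j=1}^{J-1}\omega_j\ln\frac{\hat q_n(s_{j+1}\tau_n|x)}{\hat q_n(s_j\tau_n|x)}.$$
The Hill-type estimator uses any $1=s_1>\dots>s_J>0$:
$$\hat\theta_{n,H}(x)=\frac{L_n}{\sum_{j=1}^J\ln(1/s_j)}\sum_{j=1}^J\ln\frac{\hat q_n(s_j\tau_n|x)}{\hat q_n(\tau_n|x)}.$$

### 3.3 Asymptotic results

The main theorem concerns
$$\tilde q_n(s|x)=\sqrt{k_n}\,L_n\left\{\frac{\hat q_n(s\tau_n|x)}{q_Y(s\tau_n|x)}-1\right\}.$$

**Theorem 1.** *Assume (C1), (C3), (C4) and (C5)(ii). For any $s_1,\dots,s_J\in(0,1]$,*
$$\big(\tilde q_n(s_1|x),\dots,\tilde q_n(s_J|x)\big)'\xrightarrow{d}N(0,\Sigma),\qquad \Sigma_{jm}=\frac{\theta^2\gamma(x)}{\max(s_j,s_m)}.$$

The next two results use the rate condition of HWT,
$$\sqrt{k_n}\,\max\Big\{1/L_n,\ |b(L_n)|,\ L_n\max_{j\le J}|\varpi_n(s_j)|\Big\}\to0. \tag{3.1}$$

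**Theorem 2.** *Assume (C1), (C3)–(C5), and (3.1) with $s_j=r^{j-1}$. Let $W=(\omega_{j-1}-\omega_j)_{j=1}^J$, where $\omega_0=\omega_J=0$. Then*
$$\sqrt{k_n}\{\hat\theta_{n,P}(x)-\theta\}\xrightarrow{d}N\big(0,(\ln r)^{-2}W'\Sigma W\big).$$

**Theorem 3.** *Assume (C1), (C3)–(C5), and (3.1) with $1=s_1>\dots>s_J>0$. Then $\sqrt{k_n}\{\hat\theta_{n,H}(x)-\theta\}\xrightarrow{d}N(0,\Lambda_J\theta^2\gamma(x))$, where*
$$\Lambda_J=\frac{\sum_{j=1}^J\{2(J-j)+1\}/s_j-J^2}{\{\sum_{j=1}^J\ln(1/s_j)\}^2}.$$

**Theorem 4.** *Assume (C1) and (C3)–(C5). Suppose that $\kappa_n\to\kappa\in(1,\infty)$, that $\sqrt{k_n}(\hat\theta_n-\theta)\xrightarrow{d}N(0,\sigma_\theta^2)$, and that $\sqrt{k_n}\max\{|b(L_n)|,|\varpi_n(\psi_n/\tau_n)|\}\to0$. Then*
$$\frac{\sqrt{k_n}}{\ln\kappa_n}\left\{\frac{\hat q_{n,E}(\psi_n|x)}{q_Y(\psi_n|x)}-1\right\}\xrightarrow{d}N(0,\sigma_\theta^2).$$

## 4. Miscellaneous issues

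### 4.1 Comparison with earlier arguments

We have not consulted the supplement of HWT, so our comparison is with the general methods available for their theorem.

The closest counterpart of Lemma 1 in the Appendix is the Basic Corollary of Hjort and Pollard (1993), which draws the same conclusion from a pointwise quadratic expansion of a convex objective. Its proof needs two further results: that pointwise convergence of random convex functions is locally uniform, and that uniformly close objectives have close minimizers. Applying it here would also require moment bounds for the remainder of the check loss, which is an integral of indicator differences. Lemma 1 is proved directly in a few lines, and its input is a single indicator difference.

Arguments based on monotone scores go back at least to Jurečková (1977), Brown (1985), Ritov (1987) and Niemiro (1992). They work through a locally uniform linearization of the score. Zhu, Lee and Xie (2025) use a strong form of Minty's inequality, but obtain asymptotic normality through empirical process theory.

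Our proof combines Minty's device with a finite set of test points. Reducing a random argument to finitely many values is also an old idea, found in the discretization of Le Cam (1960) and in Pollard's (1991) proof of the convexity lemma. The saving here is that nothing has to be controlled between the test points. We have not seen this form of the argument elsewhere. The deduction of Theorems 2–4 from Theorem 1 is routine, and uses the decomposition in equation (3.1) of HWT.

### 4.2 The role of the conditions

Theorem 1 does not need the second-order condition (C5)(i), and none of the theorems needs to assume (C2). In fact, (C2) follows from the assumptions of Theorem 1. Equation (S.3) below holds, with the same proof, for $v$ in any bounded interval. Taking $v=-\ln s$, dividing by $H_U^{-1}(-\ln\tau|x)\sim q_Y(\tau|x)$, and using (S.1) gives (C2).

## Appendix: Technical proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and a dot for the derivative in $t$.

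### S1. Two lemmas

**Lemma 1.** *Let $Q$ be an invertible $d\times d$ matrix. Let $Z_n$, $V_n$ and $G_n(z)$, $z\in\mathbb R^d$, be random vectors in $\mathbb R^d$, with $V_n=O_P(1)$. Suppose that for each fixed $z$,*

*(a) $G_n(z)'(Z_n-z)\le0$;*

*(b) $G_n(z)=Q(z-V_n)+o_P(1)$.*

*Then $Z_n-V_n\to0$ in probability.*

*Proof.* Fix $\delta,M>0$. Choose a finite set $\mathcal N\subset\mathbb R^d$ such that every vector of length at most $M+3\delta$ is within $\delta$ of some $Qz$ with $z\in\mathcal N$. Consider an outcome for which
$$|QV_n|\le M\qquad\text{and}\qquad\max_{z\in\mathcal N}|G_n(z)-Q(z-V_n)|\le\delta.$$
Write $Z_n-V_n=|Z_n-V_n|\,e$ with $|e|=1$, and pick $z\in\mathcal N$ with $|Q(z-V_n)-3\delta e|\le\delta$. Then $|G_n(z)-3\delta e|\le2\delta$. Hence
$$G_n(z)'e\ge\delta,\qquad |G_n(z)|\le5\delta,\qquad |z-V_n|\le4\delta\|Q^{-1}\|.$$
Using (a) in the middle step,
$$\delta|Z_n-V_n|\le G_n(z)'(Z_n-V_n)\le G_n(z)'(z-V_n)\le20\delta^2\|Q^{-1}\|.$$
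Since $\mathcal N$ is finite and nonrandom, (b) now gives
$$\limsup_nP\big(|Z_n-V_n|>20\delta\|Q^{-1}\|\big)\le\limsup_nP(|QV_n|>M).$$
The right side tends to zero as $M\to\infty$, and $\delta$ is arbitrary. ∎

The second lemma contains all that Theorem 1 requires of the tail. Put $L=\ln(1/\tau)$ and $a(\tau)=\dot\varphi(L)$.

**Lemma 2.** *Assume (C1), (C3), (C4) and (C5)(ii). As $\tau\to0$, we have $a(\tau)>0$ eventually, and for each $x\in\mathcal X$,*
$$q_Y(\tau|x)\to\infty,\qquad \frac{L\,a(\tau)}{q_Y(\tau|x)}\to\frac{\theta}{h(x)}. \tag{S.1}$$
*Moreover, as $(\tau,y)\to(0,0)$, uniformly in $x\in\mathcal X$,*
$$\tau-\bar F_Y\big(q_Y(\tau|x)+a(\tau)y\,\big|\,x\big)=\frac{\tau y}{h(x)}\{1+o(1)\}. \tag{S.2}$$

*Proof.* By (C5)(ii), $\dot\varphi(t)=\{\theta+\varepsilon(t)\}\varphi(t)/t$, which is positive for large $t$. Also, as $t\to\infty$,
$$\frac{\dot\varphi(\lambda t)}{\dot\varphi(t)}=\lambda^{\theta-1}\,\frac{\theta+\varepsilon(\lambda t)}{\theta+\varepsilon(t)}\exp\int_t^{\lambda t}\frac{\varepsilon(w)}{w}dw\to\lambda^{\theta-1},$$
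uniformly for $\lambda$ in compact subsets of $(0,\infty)$. Let $R(t|x)=q_Y(e^{-t}|x)=x'\beta_r+H_U^{-1}(t|x)$. In the variable $t=-\ln\tau$, condition (C4) gives
$$\dot R(t|x)\sim K(x)^{-1}\dot\varphi\{t/K(x)\}\sim h(x)\dot\varphi(t)\qquad\text{uniformly in }x.$$
Since $\varphi(t)\to\infty$, l'Hôpital's rule gives $R(t|x)\sim h(x)\varphi(t)$, and (S.1) follows.

Next, $\dot\varphi(L+v)\sim\dot\varphi(L)$ uniformly for $|v|\le1$. By the mean value theorem,
$$R(L+v|x)-R(L|x)=v\,a(\tau)h(x)\{1+o(1)\}, \tag{S.3}$$
uniformly in $x$ and $|v|\le1$. For small $\tau$ and $|y|\le\frac12\min_{\mathcal X}h$, the intermediate value theorem therefore provides $v\in[-1,1]$ with
$$R(L+v|x)=q_Y(\tau|x)+a(\tau)y.$$
By (S.3), $v=\{1+o(1)\}y/h(x)$. Continuity of $\bar F_Y(\cdot|x)$ gives $\bar F_Y(R(t|x)|x)=e^{-t}$. Thus the left side of (S.2) equals $\tau(1-e^{-v})=\tau v\{1+o(1)\}$. ∎

### S2. A linear representation

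Define
$$S_n(\tau)=\frac1{\sqrt{n\tau}}\sum_{i=1}^nX_i\big[I\{Y_i>X_i'\beta(\tau)\}-\tau\big].$$

**Proposition 1.** *Under the assumptions of Theorem 1, for every sequence with $\tau_n\to0$ and $n\tau_n\to\infty$,*
$$\frac{\sqrt{n\tau_n}}{a(\tau_n)}\{\hat\beta(\tau_n)-\beta(\tau_n)\}=Q^{-1}S_n(\tau_n)+o_P(1).$$

*Proof.* Abbreviate $\tau=\tau_n$, $k=n\tau$, $a=a(\tau)$, $\beta=\beta(\tau)$ and $\hat\beta=\hat\beta(\tau)$. Put $\beta_z=\beta+az/\sqrt k$. We apply Lemma 1 to
$$Z_n=\frac{\sqrt k}{a}(\hat\beta-\beta),\qquad V_n=Q^{-1}S_n(\tau),\qquad G_n(z)=\frac1{\sqrt k}\sum_{i=1}^nX_i\{\tau-I(Y_i>X_i'\beta_z)\}.$$
By (2.1), $P(Y>X'\beta\,|X)=\tau$. Hence $E|S_n(\tau)|^2=(1-\tau)E|X|^2$, and $V_n=O_P(1)$.

*Condition (a).* For all real $u$ and $w$, we have $\rho_\tau(w)\ge w\{I(u>0)-\tau\}$, with equality when $w=u$. Therefore
$$\rho_\tau(w)-\rho_\tau(u)\ge(w-u)\{I(u>0)-\tau\}.$$
Take $w=Y_i-X_i'\hat\beta$ and $u=Y_i-X_i'\beta_z$, and sum over $i$. Since $\hat\beta$ is a minimizer, this gives $0\ge a\,G_n(z)'(Z_n-z)$.

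*Condition (b).* Fix $z$, and let $D_i=I(Y_i>X_i'\beta)-I(Y_i>X_i'\beta_z)$. Then
$$G_n(z)+S_n(\tau)=k^{-1/2}\sum_{i=1}^nX_iD_i. \tag{S.4}$$
Because $\mathcal X$ is bounded, (S.2) applies with $y=X_i'z/\sqrt k$. It gives, uniformly in $X_i$,
$$E(D_i|X_i)=\frac{\tau}{\sqrt k}\,\frac{X_i'z}{h(X_i)}\{1+o(1)\}.$$
So the mean of (S.4) tends to $Qz$. Given $X_i$, the variable $D_i$ takes values either in $\{0,1\}$ or in $\{0,-1\}$. Hence $E(D_i^2|X_i)=|E(D_i|X_i)|=O(\tau/\sqrt k)$, and each coordinate of (S.4) has variance at most
$$(n/k)\,E(|X_1|^2D_1^2)=O(k^{-1/2}).$$
By Chebyshev's inequality, $G_n(z)=Qz-S_n(\tau)+o_P(1)$, which is (b). Lemma 1 completes the proof. ∎

### S3. Proofs of the theorems

**Proof of Theorem 1.** Apply Proposition 1 and (S.1) at the level $s_j\tau_n$. Since $\ln\{1/(s_j\tau_n)\}\sim L_n$,
$$\tilde q_n(s_j|x)=\frac{\theta}{h(x)}\,x'Q^{-1}\frac{S_n(s_j\tau_n)}{\sqrt{s_j}}+o_P(1). \tag{S.5}$$
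The stacked vector $(S_n(s_j\tau_n)/\sqrt{s_j})_{j\le J}$ is a sum of $n$ independent centered vectors. Their lengths are uniformly $O(k_n^{-1/2})$, so Lindeberg's condition holds. The events $\{Y>X'\beta(s_j\tau_n)\}$ are nested, and have conditional probabilities $s_j\tau_n$ given $X$. The $(j,m)$ block of the covariance matrix of the stacked vector is therefore
$$\frac{\min(s_j,s_m)-s_js_m\tau_n}{s_js_m}\,Q_X\to\frac{Q_X}{\max(s_j,s_m)}.$$
Lindeberg's theorem and (S.5) give the result. ∎

The remaining proofs use two consequences of the above. First, by Theorem 1 and (S.1), $\hat q_n(s\tau_n|x)$ is positive with probability tending to one for each fixed $s\in(0,1]$, and
$$\sqrt{k_n}\,L_n\ln\frac{\hat q_n(s\tau_n|x)}{q_Y(s\tau_n|x)}=\tilde q_n(s|x)+o_P(1). \tag{S.6}$$
Second, let $s\in(0,1]$, possibly depending on $n$, and put $\lambda=1+\ln(1/s)/L_n$. The definition of $\varpi_n$ gives the identity
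$$\ln\frac{q_Y(s\tau_n|x)}{q_Y(\tau_n|x)}=\theta\ln\lambda+\ln\frac{l\{\lambda L_n/K(x)\}}{l\{L_n/K(x)\}}+\ln\{1+\varpi_n(s)\}. \tag{S.7}$$
If $\lambda$ stays bounded, the middle term on the right is $O\{(\lambda-1)|b(L_n)|\}$. This follows from (C5)(i), since $\int_1^\lambda w^{\varrho-1}dw\le\lambda-1$ and $|b\{L_n/K(x)\}|=O(|b(L_n)|)$.

**Proof of Theorems 2 and 3.** Both estimators have the form
$$\hat\theta=L_n\sum_{j=1}^Jc_j\ln\hat q_n(s_j\tau_n|x),\qquad\text{where }\sum_jc_j=0\ \text{ and }\ \sum_jc_j\ln(1/s_j)=1.$$
For $\hat\theta_{n,P}$, take $c=W/\ln(1/r)$. For $\hat\theta_{n,H}$, take $c_j=\{1-J\,I(j=1)\}/\sum_m\ln(1/s_m)$.

With $s=s_j$ we have $L_n\ln\lambda=\ln(1/s_j)+O(1/L_n)$. Hence (S.7) and (3.1) give
$$L_n\ln\frac{q_Y(s_j\tau_n|x)}{q_Y(\tau_n|x)}=\theta\ln(1/s_j)+o(k_n^{-1/2}).$$
Multiply by $c_j$, sum over $j$, and use (S.6) to obtain
$$\sqrt{k_n}(\hat\theta-\theta)=\sum_{j=1}^Jc_j\tilde q_n(s_j|x)+o_P(1)\xrightarrow{d}N(0,c'\Sigma c).$$
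This proves Theorem 2. For Theorem 3, let $A_{jm}=1/s_{\min(j,m)}$, so that $\Sigma=\theta^2\gamma(x)A$. The first row and column of $A$ consist of ones, and exactly $2(J-j)+1$ pairs of indices have minimum $j$. Therefore
$$\Big\{\sum_m\ln(1/s_m)\Big\}^2c'Ac=\sum_{j,m}A_{jm}-2J^2+J^2=\sum_{j=1}^J\frac{2(J-j)+1}{s_j}-J^2,$$
which says that $c'Ac=\Lambda_J$. ∎

**Proof of Theorem 4.** Take $s=\psi_n/\tau_n$ in (S.7), so that $\lambda=\kappa_n$. The rate condition of the theorem gives
$$\ln\frac{q_Y(\psi_n|x)}{q_Y(\tau_n|x)}=\theta\ln\kappa_n+o(k_n^{-1/2}).$$
By (S.6), $\ln\{\hat q_n(\tau_n|x)/q_Y(\tau_n|x)\}=O_P(k_n^{-1/2}L_n^{-1})$. Consequently,
$$\ln\frac{\hat q_{n,E}(\psi_n|x)}{q_Y(\psi_n|x)}=(\hat\theta_n-\theta)\ln\kappa_n+o_P(k_n^{-1/2}).$$
The right side is $O_P(k_n^{-1/2})$, and $\ln\kappa_n\to\ln\kappa>0$. Exponentiating and using $e^w-1=w+O(w^2)$ completes the proof. ∎
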